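# Joint modelling of longitudinal and time-to-event data in group sequential trials when the measurement error distribution is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In trials with a time-to-event endpoint, a joint model allows repeated biomarker readings to contribute to interim decisions. The existing distribution theory for successive conditional score estimates assumes independent normal measurement errors. Is a model for the errors needed at all? We construct estimates that are root-$n$ consistent and jointly asymptotically normal across analyses when the joint law of a patient's errors, the law of the random effects and the baseline hazard are all unknown. Subject to moment conditions, the errors may be biased, skewed and serially dependent. The random effects may have any dimension, and no replicates, instruments or validation data are used. When the errors are independent normal and treatment has no effect, the new treatment effect estimate is asymptotically equivalent to the conditional score estimate. This comparison also reveals a missing term in the covariance previously stated for that estimate.

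## 1 Introduction

Survival trials often record a biomarker, such as CD4 count, at a series of visits. Tsiatis and Davidian (2001) let the hazard depend on the patient's underlying biomarker trajectory. Their conditional score method needs no model for the distribution of these trajectories. Burdon, Hampson and Jennison (2022), whom we call BHJ, apply the method to group sequential trials. Their Theorem 1 states that the estimates from $K$ analyses are jointly asymptotically normal and gives a covariance matrix. Both papers take the errors to be independent and normal with a common variance. In practice, an assay may have a patient-specific bias or drift, and short-term fluctuations may be serially correlated.

Methods for the Cox model that avoid normal errors rely on additional information. Huang and Wang (2000) use replicates with independent errors, Hu and Lin (2002) use replicates or validation data, and Song and Wang (2014) use an instrument. Outside survival analysis, Schennach and Hu (2013) show that such information is usually unnecessary for a regression on one time-fixed covariate with an additive disturbance. Gassiat, Le Corff and Lehéricy (2022) allow unknown noise that splits into two independent blocks. These results do not cover a latent trajectory observed with arbitrarily dependent errors. The error may then itself look like a trajectory, so the longitudinal data alone cannot separate it from the signal.

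We shall show that the failure times can make this separation. Theorem 1 gives joint asymptotic normality of new estimates with no model for the errors. It rests on an identity for pairs of failure times, and on a proof that the true association parameter is the only relevant solution of this identity. In Section 3 we obtain the canonical joint distribution. In Section 4 we compare our estimates with the conditional score and correct the covariance given by BHJ.

## 2 Joint modelling

### 2.1 Joint model

For patient $i=1,\dots,n$, let $Z_i\in\{0,1\}$ be the treatment indicator and $F_i$ the failure time. The true biomarker value, the reading at visit time $t_{ij}$, and the hazard given $(b_i,Z_i)$ are

$$X_i(t)=f_t^Tb_i,\qquad W_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad h_i(t)=h_0(t)\exp\{\gamma X_i(t)+\eta Z_i\}. \tag{1}$$

Here $f_t\in\mathbb R^d$ is known and has first component 1. Linear trajectories correspond to $f_t=(1,t)^T$. The law of the random effects $b_i$ may differ between arms. We write $\gamma_0,\eta_0$ for the true parameters and assume Conditions 1 of Appendix 1 throughout. These require the errors to be independent of the patient's trajectory and outcome, but not of each other.

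Let $P_i(t)=\sum_{t_{ij}\le t}f_{t_{ij}}f_{t_{ij}}^T$, and let $\nu_i$ be the first visit time at which the least eigenvalue of $P_i$ exceeds a fixed positive threshold. For linear trajectories, well separated visits and a small threshold, this is the second visit. For $t\ge\nu_i$, the least squares fit to the readings up to $t$ is $\hat b_i(t)=b_i+e_i(t)$, where $e_i(t)$ depends only on visit times and errors. Put $\hat X_i(t)=f_t^T\hat b_i(t)$ and $\theta_i(t)=f_t^TP_i(t)^{-1}f_t$.

At analysis $k$, patient $i$ is censored at $C_i(k)$, which is zero before recruitment. The at-risk and counting processes are

$$Y_i(k,t)=\mathbb I\{\nu_i\le t\le\min(F_i,C_i(k))\},\qquad N_i(k,t)=\mathbb I\{\nu_i\le F_i\le\min(t,C_i(k))\}.$$

Analysis $k$ uses the failures in $I_k=(t_0,\tau_k]$. We omit the indices $i$ and $k$ when they are clear.

### 2.2 Estimating functions

Fix an analysis $k$ and an arm $z$. Let $A_i=\mathbb I\{Z_i=z,\ \nu_i\le t_0\}$, $V_i=\hat b_i(t_0)$ and $h(t)=h_0(t)e^{\eta_0z}$. For $u\in\mathbb R^d$, define

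$$\ell_t(u)=\log\mathbb E\big(e^{u^Tb}\mathbb I\{F\ge t\}\mid Z=z\big),\qquad m(u)=\mathbb E\big(\mathbb I\{\nu\le t_0\}e^{u^Te(t_0)}\big).$$

We write $\ell_{z,t}$ when the arm matters. With $c(t)=\mathbb P(Z=z)\mathbb P(C(k)\ge t)$, independence gives

$$Q(t,u):=\mathbb E\{AY(t)e^{u^TV}\}=c(t)m(u)e^{\ell_t(u)},\qquad \mathbb E\{Ae^{u^TV}dN(t)\}=c(t)m(u)h(t)e^{\ell_t(u+\gamma_0f_t)}dt. \tag{2}$$

For a trial value $\gamma$, let

$$\kappa_t(u)\,dt=\frac{\mathbb E\{Ae^{u^TV}dN(t)\}}{Q(t,u+\gamma f_t)},\qquad \lambda_t(u)=\ell_t(u+\gamma_0f_t)-\ell_t(u+\gamma f_t).$$

By (2),

$$\kappa_s(u)\,\kappa_t(u+\gamma f_s)=\frac{h(s)h(t)\,m(u)}{m(u+\gamma f_s+\gamma f_t)}\exp\{\lambda_s(u)+\lambda_t(u+\gamma f_s)\}. \tag{3}$$

At $\gamma=\gamma_0$ this is symmetric in $s$ and $t$, whatever the error distribution. We shall estimate $\gamma$ by minimising the observed asymmetry.

Let $\delta_i=A_i\int_{I_k}dN_i$. For a pair of patients, put $u_i=u+\gamma f_{F_i}$, $u_{ij}=u_i+\gamma f_{F_j}$ and

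$$H_{ij}(\gamma)=\delta_i\delta_j\big[\mathbb I\{F_i\le s,F_j\le t\}-\mathbb I\{F_i\le t,F_j\le s\}\big]\frac{\exp(u^TV_i+u_i^TV_j)}{Q(F_i,u_i)\,Q(F_j,u_{ij})}. \tag{4}$$

As a function of $(z,s,t,u)$, this belongs to the Hilbert space $L^2(\{0,1\}\times I_k^2\times\mathcal U)$, where $\mathcal U$ is the unit ball. Let $\hat H_{ij}$ be (4) with $Q$ replaced by $\hat Q(t,u)=n^{-1}\sum_lA_lY_l(t)e^{u^TV_l}$, and define

$$D(\gamma)=\mathbb EH_{12}(\gamma),\qquad \hat D(\gamma)=n^{-2}\sum_{i,j}\hat H_{ij}(\gamma).$$

Both vanish at $\gamma=0$, where (4) is antisymmetric in $i$ and $j$. We remove this trivial zero by using $G(\gamma)=D(\gamma)/\gamma=\int_0^1D'(r\gamma)\,dr$ and the corresponding $\hat G$.

The sign of the association is estimated from

$$\hat\mu=n^{-1}\sum_{z}\sum_i\delta_i\,f_{F_i}^T\{V_i-\nabla\log\hat Q(F_i,0)\}.$$

If $|\hat\mu|\le n^{-1/4}$, we set $\hat\gamma^{(k)}=0$. Otherwise $\hat\gamma^{(k)}$ minimises $\|\hat G(\gamma)\|$ over $[0,\Gamma]$ if $\hat\mu>0$, and over $[-\Gamma,0]$ if $\hat\mu<0$. Here $\Gamma$ is a known bound exceeding $|\gamma_0|$.

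To estimate $\eta$, fix any working constant $\sigma^2\ge0$ and put

$$w_i(t)=Y_i(t)\exp\{\gamma\hat X_i(t)-\gamma^2\sigma^2\theta_i(t)/2+\eta Z_i\},\qquad \bar Z(t)=\frac{\sum_jZ_jw_j(t)}{\sum_jw_j(t)},$$

$$U(k,\gamma,\eta)=n^{-1}\sum_i\int_{I_k}\{Z_i-\bar Z(t)\}\,dN_i(t). \tag{5}$$

The estimate $\hat\eta^{(k)}$ solves $U(k,\hat\gamma^{(k)},\eta)=0$. The constant $\sigma^2$ need not be the variance of the errors. As in Huang and Wang (2000), their moment generating function cancels from the risk set ratio.

### 2.3 Zeros of the limiting estimating function

Let $U_1,U_2$ be independent and uniform on $[0,1]$, and put

$$\Xi(s,t,u)=\mathbb E\big[f_s^T\,\nabla^2\ell_t\big(u+\gamma U_1f_s+\{\gamma+(\gamma_0-\gamma)U_2\}f_t\big)\,f_t\big].$$

**Lemma 1.** *Suppose that $\gamma_0\ne0$, that $\gamma/\gamma_0\ge0$, and that $b$ has a non-singular covariance matrix in the arm considered. Then $\Xi(s,t,u)\ne\Xi(t,s,u)$ for some $s,t\in I_k$ and $u\in\mathbb R^d$.*

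This is the main step, and it is proved in Appendix 2. The values $\gamma=0$ and $\gamma=\gamma_0$ are included.

**Lemma 2.** *Suppose that $\gamma_0\neq0$. Then $G(\gamma)=(\gamma_0-\gamma)\Omega(\gamma)$, where $\Omega$ is continuous and $\Omega(\gamma)\ne0$ whenever $\gamma/\gamma_0\ge0$. Thus $\gamma_0$ is the only zero of $G$ on this half-line, and $G'(\gamma_0)\ne0$.*

*Proof.* By (4), $D(\gamma)$ is the integral over $(t_0,s]\times(t_0,t]$ of the difference between (3) and the same expression with its two times exchanged. Two applications of the fundamental theorem of calculus give

$$\lambda_t(u+\gamma f_s)-\lambda_t(u)=\gamma(\gamma_0-\gamma)\,\Xi(s,t,u).$$

Since $e^x-e^y=(x-y)\int_0^1e^{y+r(x-y)}dr$, the integrand is $\gamma(\gamma_0-\gamma)\{\Xi(s,t,u)-\Xi(t,s,u)\}$ times a positive continuous function. This proves the factorisation.

If $\Omega(\gamma)=0$, differentiation in $s$ and $t$ shows that $\Xi$ is symmetric in these arguments for all $u\in\mathcal U$. As $\Xi$ is real analytic in $u$, the symmetry holds on $\mathbb R^d$. This contradicts Lemma 1. ∎

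### 2.4 Asymptotic theory for the estimates of $\gamma$ and $\eta$

The following objects are evaluated at $(\gamma_0,\eta_0)$. For distinct patients $i,j,l$, let

$$q_{ijl}=\frac{A_lY_l(F_i)e^{u_i^TV_l}}{Q(F_i,u_i)}+\frac{A_lY_l(F_j)e^{u_{ij}^TV_l}}{Q(F_j,u_{ij})},\qquad \dot D_l=\mathbb E\big(H_{lj}+H_{jl}-H_{ij}q_{ijl}\mid\text{patient }l\big).$$

Let $\bar z(t)=\mathbb E\{Zw(t)\}/\mathbb Ew(t)$ and $\bar x_z(t)=f_t^T\nabla\ell_{z,t}(\gamma_0f_t)$, and put

$$dM_l(t)=dN_l(t)-w_l(t)\frac{\mathbb E\,dN(t)}{\mathbb Ew(t)},$$

$$J_k=\mathbb E\int_{I_k}\bar z(1-\bar z)\,dN,\qquad L_k=\mathbb E\int_{I_k}\bar z(1-\bar z)(\bar x_1-\bar x_0)\,dN.$$

Finally, define $\varphi_{lk}=(\varphi^\gamma_{lk},\varphi^\eta_{lk})^T$ by

$$\varphi^\gamma_{lk}=-\frac{\langle D'(\gamma_0),\dot D_l\rangle}{\|D'(\gamma_0)\|^2},\qquad \varphi^\eta_{lk}=\frac1{J_k}\Big[\int_{I_k}(Z_l-\bar z)\,dM_l-L_k\varphi^\gamma_{lk}\Big], \tag{6}$$

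with $\varphi^\gamma_{lk}=0$ when $\gamma_0=0$.

**Theorem 1.** *Under Conditions 1, for each $k=1,\dots,K$,*

$$n^{1/2}\big(\hat\gamma^{(k)}-\gamma_0,\ \hat\eta^{(k)}-\eta_0\big)^T=n^{-1/2}\sum_{l=1}^n\varphi_{lk}+o_p(1).$$

*Consequently*

$$n^{1/2}\big(\hat\gamma^{(1)}-\gamma_0,\ \hat\eta^{(1)}-\eta_0,\ \dots,\ \hat\gamma^{(K)}-\gamma_0,\ \hat\eta^{(K)}-\eta_0\big)^T\xrightarrow{d}N(0,\Sigma),$$

*where $\Sigma$ has blocks $\Sigma_{k_1k_2}=\mathbb E(\varphi_{1k_1}\varphi_{1k_2}^T)$.*

*Proof.* We shall use two standard facts.

(a) The risk set averages $\hat Q$, $n^{-1}\sum w_i$ and $n^{-1}\sum Z_iw_i$, and their derivatives in $u,\gamma,\eta$, are within $O_p(n^{-1/2})$ of their expectations. This holds uniformly over $t\in I_k$ and bounded $u,\gamma,\eta$. Indeed, each summand is a bounded number of products of an interval indicator in $t$ and a Lipschitz function. The envelopes and Lipschitz constants have all moments. The $L^2$ bracketing numbers are therefore polynomial, and the classes are Donsker (van der Vaart, 1998, Theorem 19.5). Also $Q$ and $\mathbb Ew$ are bounded away from zero.

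(b) A V-statistic with values in a Hilbert space equals its mean plus its linear projection plus $O_p(n^{-1})$, provided that its kernel has finite second moments, including on the diagonals. This follows by taking second moments in the Hoeffding decomposition. All kernels below have moments of every order.

We begin with the sign. By (a) and (2), $\hat\mu=\mu+O_p(n^{-1/2})$, where

$$\mu=\sum_z\mathbb E\int_{I_k}f_t^T\{\nabla\ell_{z,t}(\gamma_0f_t)-\nabla\ell_{z,t}(0)\}\,A\,dN(t).$$

The functions $\ell_{z,t}$ are convex, and strictly convex in at least one arm. Hence $\mu$ has the sign of $\gamma_0$. If $\gamma_0=0$, then $\hat\gamma^{(k)}=0$ with probability tending to one, as required.

Now let $\gamma_0\ne0$. The correct half-interval is selected with probability tending to one. By (a), replacing $\hat Q$ by $Q$ changes $\hat D,\hat D',\hat D''$ by $o_p(1)$ uniformly on $[-\Gamma,\Gamma]$. The resulting V-statistics converge pointwise by (b), and their Lipschitz constants are $O_p(1)$. Thus $\hat G$ and $\hat G'$ converge uniformly in probability to $G$ and $G'$, and Lemma 2 gives consistency.

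With probability tending to one the minimiser is interior, so $\langle\hat G'(\hat\gamma^{(k)}),\hat G(\hat\gamma^{(k)})\rangle=0$. We expand the second factor about $\gamma_0$ and use $D'(\gamma_0)=\gamma_0G'(\gamma_0)\neq0$. This gives

$$\hat\gamma^{(k)}-\gamma_0=-\frac{\langle D'(\gamma_0),\hat D(\gamma_0)\rangle}{\|D'(\gamma_0)\|^2}+o_p(\|\hat D(\gamma_0)\|).$$

Expanding the two denominators in (4), we have, uniformly,

$$\hat H_{ij}=H_{ij}\Big\{3-n^{-1}\sum_lq_{ijl}+O_p(n^{-1})\Big\}.$$

The mean of $q_{ijl}$ over an independent patient $l$ is 2, and $\mathbb EH_{12}(\gamma_0)=0$. Fact (b) therefore gives $\hat D(\gamma_0)=n^{-1}\sum_l\dot D_l+O_p(n^{-1})$, with $\mathbb E\dot D_l=0$. This proves the expansion for $\hat\gamma^{(k)}$.

We turn to $\eta$. By independence,

$$\mathbb E[\mathbb I\{Z=z\}w(t)]=r(t,\gamma)\,\mathbb P(Z=z)\exp\{\eta z+\ell_{z,t}(\gamma f_t)\}, \tag{7}$$

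where $r$ involves only censoring, visit times and errors, and is the same in both arms. The measure $\mathbb E[\mathbb I\{Z=z\}dN(t)]$ depends on $z$ through the same factor as (7) at the true parameters. Hence $\mathbb E\{dM(t)\mid Z\}=0$.

Since $\sum_i(Z_i-\bar Z)w_i=0$, we may replace $dN_i$ by $dM_i$ in $U(k,\gamma_0,\eta_0)$. By (a), uniformly in $t$,

$$\bar Z-\bar z=n^{-1}\sum_j(Z_j-\bar z)w_j/\mathbb Ew+O_p(n^{-1}).$$

So $n^{-1}\sum_i\int(\bar Z-\bar z)dM_i$ is, up to $O_p(n^{-1})$, a V-statistic with zero mean and zero projection. By (b),

$$U(k,\gamma_0,\eta_0)=n^{-1}\sum_i\int_{I_k}(Z_i-\bar z)\,dM_i+O_p(n^{-1}). \tag{8}$$

By (a) and (7), $U$ and its first derivatives converge locally uniformly in probability to continuous limits. At the true parameters, the limiting derivatives in $\gamma$ and $\eta$ are $-L_k$ and $-J_k<0$. As $U$ decreases in $\eta$, the root $\hat\eta^{(k)}$ exists with probability tending to one and is consistent. A Taylor expansion and (8) now give the second part of (6).

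The vectors $(\varphi_{l1},\dots,\varphi_{lK})$ are independent and identically distributed, with mean zero and finite variance. The central limit theorem completes the proof. ∎

### 2.5 Estimating the covariance matrix

Let $\hat\varphi_{lk}$ be (6) with parameters replaced by their estimates at analysis $k$ and expectations replaced by sample averages. We estimate $J_k$ and $L_k$ by $-\partial U/\partial\eta$ and $-\partial U/\partial\gamma$, and set $\hat\varphi^\gamma_{lk}=0$ when $\hat\gamma^{(k)}=0$. In the manner of Lin and Wei (1989), put

$$\hat\Sigma_{k_1k_2}=n^{-1}\sum_l\hat\varphi_{lk_1}\hat\varphi_{lk_2}^T.$$

This uses only data available at analysis $\max(k_1,k_2)$.

**Lemma 3.** *The matrix $\hat\Sigma$ is non-negative definite, and $\hat\Sigma\xrightarrow{p}\Sigma$.*

*Proof.* The first claim holds by construction. For the second, replace the parameter estimates, the risk set averages, $\hat D'$ and the derivatives of $U$ by their limits. By the uniform convergence above, this changes $\hat\varphi_{lk}$ by at most a common $o_p(1)$ factor times a square integrable envelope for patient $l$.

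It remains to replace averages over one or two other patients by conditional expectations given patient $l$. The mean squared change is $O(n^{-1})$. Thus $n^{-1}\sum_l|\hat\varphi_{lk}-\varphi_{lk}|^2\xrightarrow{p}0$. The result follows from the Cauchy–Schwarz inequality and the law of large numbers. ∎

## 3 Designing group sequential trials with the canonical joint distribution

Standard stopping boundaries assume that the covariance of two successive estimates equals the variance of the later one. Van Lancker, Betz and Rosenblum (2022) obtain this property by taking linear combinations; see also Tsiatis and Davidian (2025). Their construction is Method 3 of BHJ. We shall check that the covariance matrix it inverts is non-singular here.

Let $S_k$ be the submatrix of $\Sigma$ for $\hat\eta^{(1)},\dots,\hat\eta^{(k)}$, let $\hat S_k$ be its estimate, and define

$$\tilde\eta^{(k)}=\frac{\mathbf 1^T\hat S_k^{-1}(\hat\eta^{(1)},\dots,\hat\eta^{(k)})^T}{\mathbf 1^T\hat S_k^{-1}\mathbf 1},\qquad \mathcal I_k=n\,\mathbf 1^T\hat S_k^{-1}\mathbf 1.$$

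**Theorem 2.** *Suppose in addition that $b$ has a density in at least one arm. Suppose also that each analysis adds follow-up, in the sense that, with $C(0)=0$,*

$$\mathbb P\{\max(t_0,C(k-1))<\min(C(k),\tau_k)\}>0,\qquad k=1,\dots,K.$$

*Then $S_K$ is non-singular and $\mathcal I_k/n\xrightarrow{p}i_k:=\mathbf 1^TS_k^{-1}\mathbf 1$. The variables $n^{1/2}(\tilde\eta^{(k)}-\eta_0)$ are jointly asymptotically normal, with mean zero and covariances $1/i_{\max(k_1,k_2)}$.*

*Proof.* Suppose that a non-trivial linear combination of a patient's $\varphi^\eta_1,\dots,\varphi^\eta_K$ vanishes almost surely. Let $k$ be the last index with a non-zero coefficient. Consider a patient in an arm $z$ where $b$ has a density, with $\nu\le t_0$ and $c:=\min(C(k),\tau_k)>\max(t_0,C(k-1))$. Given all other variables, $F$ has a positive density on $(0,c)$ and exceeds $c$ with positive probability.

As functions of $F$, the terms before $k$ are constant near $c$, and $\varphi_k^\eta$ is constant for $F>c$. By (4) and (6), the limit of $\varphi^\eta_k$ as $F\uparrow c$ differs from this constant by

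$$J_k^{-1}\Big\{z-\bar z(c)+\int e^{u^TV}\rho(u)\,du\Big\}.$$

Here $\rho$ is integrable, has bounded support, and depends on the patient only through $z$ and $c$. This difference must vanish almost surely. Now $V$ has a density and is independent of $c$, so this entire function of $V$ vanishes identically. Letting $V$ tend to infinity through imaginary values, the Riemann–Lebesgue lemma gives $z=\bar z(c)$. This is impossible because $0<\bar z(c)<1$.

Thus $S_K$ is non-singular, and the weights converge by Lemma 3. In the normal limit, $\tilde\eta^{(k)}$ has scaled covariance $1/i_k$ with each $\hat\eta^{(j)}$, $j\le k$. Since the weights sum to one, the result follows. ∎

Hence the statistics $-\tilde\eta^{(k)}\sqrt{\mathcal I_k}$ have, asymptotically, the distribution for which standard efficacy and futility boundaries are calculated. This holds for every $K$.

## 4 Results for particular models

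### 4.1 Independent normal errors

We now return to the setting of BHJ. Given the visit times, the errors are independent $N(0,\sigma^2)$, and we use this $\sigma^2$ in (5). Let $\pi=\mathbb P(Z=1)$, $p_k=\mathbb E\int_{I_k}dN_i(k,t)$ and

$$\Lambda_k=\int_{I_k}Y_i(k,t)h_i(t)\big[\exp\{\gamma_0f_t^Te_i(t)-\gamma_0^2\sigma^2\theta_i(t)/2\}-1\big]dt.$$

**Theorem 3.** *Suppose that $\eta_0=0$ and that $b$ has the same law in both arms. Let $(\hat\gamma_c^{(k)},\hat\eta_c^{(k)})$ be root-$n$ consistent solutions of the conditional score equations on $I_k$. Then $\hat\eta_c^{(k)}-\hat\eta^{(k)}=o_p(n^{-1/2})$. For $k_1\le k_2$, both sequences, scaled by $n^{1/2}$, have limiting covariance*

$$\frac1{\pi(1-\pi)}\Big\{\frac1{p_{k_2}}+\frac{\mathbb E(\Lambda_{k_1}\Lambda_{k_2})}{p_{k_1}p_{k_2}}\Big\}. \tag{9}$$

*Moreover, $\mathbb E\Lambda_k^2>0$ whenever $\gamma_0\sigma\ne0$.*

*Proof.* The $\eta$ component of the conditional score is $nU$ with one change: at each failure, the failing patient's weight in $\bar Z$ is multiplied by $\exp\{\gamma^2\sigma^2\theta_i(t)\}$. This factor is bounded, so $U$ changes by $O_p(n^{-1})$, locally uniformly in the parameters.

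The two arms have the same law, so $\bar z=\pi$, $L_k=0$ and $J_k=\pi(1-\pi)p_k$. By (8) and a Taylor expansion, both estimates have influence function $J_k^{-1}(Z-\pi)\int_{I_k}dM$.

For normal errors, the exponential in $\Lambda_k$ has mean one given all variables other than the errors. Hence $\mathbb E\,dN(t)/\mathbb Ew(t)=h_0(t)dt$, and

$$\int_{I_k}dM=M_k^0-\Lambda_k,\qquad M^0_k=\int_{I_k}\{dN_i(k,t)-Y_i(k,t)h_i(t)\,dt\}.$$

The same conditioning shows that every $\Lambda_{k}$ is uncorrelated with every $M^0_{k'}$. The $M_k^0$ are martingale integrals over nested sets, so $\mathbb E(M^0_{k_1}M^0_{k_2})=p_{k_1}$. Since $Z$ is independent of all these variables, (9) follows.

Finally, condition on everything except the errors, and suppose that the patient is at risk for a positive time in $I_k$. Then $\Lambda_k$ is a continuous function of a non-degenerate normal vector. Adding a constant $a$ to every error multiplies the exponential by $e^{\gamma_0a}$. So this function is not constant, and it has positive variance. ∎

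The equivalence persists under the contiguous alternatives $\eta=O(n^{-1/2})$. In this setting, dropping the error model therefore costs no local asymptotic power.

Theorem 3 also corrects Theorem 1 of BHJ. Here their matrices $A^{(k)}$ and $B^{(k)}$ are diagonal, with $B^{(k)}_{22}=-A^{(k)}_{22}=\pi(1-\pi)p_k$. Their Equation (11) therefore gives only the first term of (9). Their derivation treats $M$ as a martingale, but the same errors enter its increments at different times.

A one-sided test at a single analysis, standardised by that first term, has limiting type 1 error rate

$$1-\Phi\big\{\Phi^{-1}(1-\alpha)\,(1+\mathbb E\Lambda_k^2/p_k)^{-1/2}\big\}.$$

For $\alpha<1/2$ this exceeds $\alpha$ whenever $\gamma_0\sigma\ne0$, although the excess is small when $\gamma_0\sigma$ is small.

### 4.2 Random effects with a singular covariance matrix

The non-singularity condition in Theorem 1 cannot be dropped. Let $x=1+t$, $h_0(t)=1/(e^{2x}-1)$ and $\eta=0$. Let $B$ and $B'$ be independent Bernoulli variables with odds $e^{-1}$ and $1$. Take $\gamma=2$, trajectory $Bx$ and error $B'x$, so that the readings lie on $W(t)=(B+B')x$.

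Given $B+B'=1$ and survival to $t$, the odds of $B=1$ are $e^{-x}$. The hazard is then

$$h_0(t)\frac{1+e^{x}}{1+e^{-x}}=h_0(t)e^{x}.$$

For $B+B'=0$ and $2$, the hazards are $h_0(t)$ and $h_0(t)e^{2x}$. The data therefore also follow model (1) with $\gamma=1$, trajectory $W(t)$ and no measurement error.

## 5 Conclusions

Successive estimates in the joint model can be made jointly asymptotically normal without specifying the distribution or the dependence structure of the measurement errors. For linear trajectories, two readings per patient are enough. The estimates can be combined to have the canonical joint distribution. In the setting of Section 4.1 they match the conditional score in local power.

Our results are asymptotic and pointwise in the parameters. In particular, the approximation for $\hat\gamma$ is not claimed to be uniform near $\gamma_0=0$. The variance of $\hat\gamma$ may be large, and it affects $\hat\eta$ when $L_k\ne0$. We have not studied finite-sample performance or baseline covariates other than treatment.

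## Appendix 1

### Conditions for the asymptotic results

**Conditions 1.**

1. Patients are independent and identically distributed, and $0<\mathbb P(Z=1)<1$. For each patient, three sets of variables are mutually independent: $(Z,b,F)$, the censoring times $C(1)\le\dots\le C(K)$, and the potential visit times together with their errors.
2. On $[0,\tau_K]$, $h_0$ is positive and continuous, and $f$ is continuous and piecewise twice continuously differentiable. Also $|\gamma_0|<\Gamma$.
3. The number of visits in $[0,\tau_K]$ is bounded. The variables $|b|$ and $\max_j|\epsilon_j|$ have moment generating functions that are finite everywhere.
4. In at least one arm, the covariance matrix of $b$ is non-singular.
5. We have $t_0<\tau_1\le\dots\le\tau_K$, $\mathbb P(\nu\le t_0)>0$, and $\mathbb P(C(k)\ge\tau_k)>0$ for each $k$.

## Appendix 2

### Proof of Lemma 1

Suppose that $\Xi(s,t,u)=\Xi(t,s,u)$ identically. We shall show that this forces the extreme points of the convex support of $b$ to solve a first order differential equation, and that this equation has too few solutions.

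Replace $b$ by $\gamma_0b$, so that the true coefficient is 1 and the trial coefficient is $g=\gamma/\gamma_0\ge0$. Choose an open interval $\mathcal T\subset I_k$ on which $f$ is twice continuously differentiable, and let $\mathcal V$ be the span of $\{f_t:t\in\mathcal T\}$. We only evaluate $\ell_t$ on $\mathcal V$, so we may replace $b$ by its projection on $\mathcal V$. Distinct points of $\mathcal V$ then give distinct trajectories on $\mathcal T$, and these trajectories include the constants. The closed convex hull $\mathcal K$ of the support of $b$ has non-empty interior in $\mathcal V$.

The gradient $\nabla\ell_t(v)$ is the mean of $b$ under a tilted law with the same support. Hence it lies in $\mathcal K$, and

$$w^T\nabla\ell_t(v+Nw)\ \uparrow\ \sup_{b\in\mathcal K}w^Tb\qquad\text{as }N\to\infty. \tag{10}$$

Model (1) gives $\partial_t\ell_t(v)=-h(t)\exp\{\ell_t(v+f_t)-\ell_t(v)\}$. Write $\dot f_t$ for the derivative of $f_t$. For $x\in\mathbb R$ and $y\in\mathcal V$, put

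$$\psi(x)=\ell_t(y+xf_t),\qquad R(x)=e^{\psi(x+1)-\psi(x)},\qquad p(x)=\dot f_t^T\nabla\ell_t(y+xf_t),$$

where the dependence on $(t,y)$ is suppressed. Then $\psi$ is convex in $x$, $R$ is non-decreasing in $x$, and

$$\partial_t\psi=xp-hR. \tag{11}$$

All order symbols below refer to $x\to\infty$ and are locally uniform in $(t,y)$.

**Step 1: an identity at a single time.** Let $\xi_1=gU_1$, $\xi_2=g+(1-g)U_2$ and $\xi=\xi_1+\xi_2$. The assumed symmetry says that $f_s^T(\nabla^2\Psi)f_t=0$, where

$$\Psi=\mathbb E\{\ell_t(u+\xi_1f_s+\xi_2f_t)-\ell_s(u+\xi_1f_t+\xi_2f_s)\}.$$

Since $\Psi=0$ when $s=t$, differentiation in $t$ at $t=s$ shows that

$$\mathbb E\{hR(x+\xi)-(\xi_2-\xi_1)p(x+\xi)\}$$

is affine in $x$.

The operator $(1-g)\partial/\partial U_1-g\,\partial/\partial U_2$ annihilates $\xi$. It maps $U_1U_2-\min(U_1,U_2)$, which vanishes on the boundary of the unit square, to $\xi_2-\xi_1-\mathbb I\{U_1<U_2\}$. Integration by parts therefore lets us replace $\xi_2-\xi_1$ by $\mathbb I\{U_1<U_2\}$.

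Let $\zeta$ have the law of $\xi$ given $U_1<U_2$, and put $\bar R(x)=\mathbb ER(x+\xi)$ and $\bar p(x)=\mathbb Ep(x+\zeta)$. We have shown that

$$2h\bar R=\bar p+a(t,y)+\beta(t,y)\,x \tag{12}$$

for continuous functions $a$ and $\beta$.

Let $U_3$ be a further independent uniform variable. We claim that $\zeta$ is stochastically smaller than $\xi+U_3$. For $g\ge1$, this holds because $\zeta$ has the law of $\xi+(1-2g)(U_1-U_2)_+$. For $g\le1$, both $\xi$ and $\zeta$ lie in $[g,g+1]$, and for $0\le r\le1$ convexity gives

$$\mathbb P(\xi+U_3\le g+r)=\mathbb E\{r-gU_1-(1-g)U_2\}_+\le r^2/2\le\mathbb P\{\max(U_1,U_2)\le r\}\le\mathbb P(\zeta\le g+r).$$

The claim and Jensen's inequality yield

$$\log\bar R(x)\ \ge\ \mathbb E\log R(x+\xi)=\mathbb E\,\partial_x\psi(x+\xi+U_3)\ \ge\ \mathbb E\,\partial_x\psi(x+\zeta). \tag{13}$$

**Step 2: a growth bound.** Let $\phi(x)=\{\psi(x)-\psi(0)\}/x$, which is non-decreasing. For large $x$, let $\chi=\mathbb E\{\psi(x+\zeta)/(x+\zeta)\}$. Since $\mathbb ER(x+\zeta)\le2\bar R$, Equations (11) and (12) give

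$$\partial_t\chi=\{2+O(1/x)\}h\bar R-a-\beta x. \tag{14}$$

By (13) and $\partial_x\psi\ge\phi$, we have $\log\bar R\ge\chi-O(1/x)$. So on a compact interval $[t,t+\delta]\subset\mathcal T$, for large $x$,

$$\partial_t\chi\ge2h_*e^{\chi}-a_*,\qquad\text{where } 2h_*=\min h,\quad a_*=\max(a+\beta x)_+.$$

If $h_*e^\chi>a_*$ at time $t$, then $\partial_t\chi\ge h_*e^\chi$ throughout the interval. As $e^{-\chi}$ remains positive, this forces $e^{-\chi}\ge h_*\delta$ at time $t$. In either case $e^\chi\le\max(a_*,1/\delta)/h_*$. Since $\zeta$ is bounded, it follows that

$$\phi\le\log x+O(1),\qquad\text{and}\qquad \phi\le O(1)\ \text{ if }\beta\le0\text{ everywhere}. \tag{15}$$

**Step 3: behaviour where $\beta>0$.** We work on the open set $\{\beta>0\}$. The Kullback–Leibler divergence of the tilted law at $x$ from that at $0$ is

$$\omega(x)=x\,\partial_x\psi(x)-\psi(x)+\psi(0)=x^2\partial_x\phi(x),$$

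which is non-decreasing for $x\ge0$. Apply the entropy inequality $\mathbb E_xT\le\omega(x)+\log\mathbb E_0e^T$ with $T=|b|/\varepsilon$. For every $\varepsilon>0$, this gives

$$|\nabla\ell_t(y+xf_t)|\le\varepsilon\,\omega(x)+C_\varepsilon.$$

Fix $M$, and consider large $x$ with $\phi(4x)-\phi(x)\le M$. Then $\omega(2x)\le4Mx$, so the gradient and $p$ are $o(x)$ throughout $[0,2x]$. If $c$ bounds $|\xi|$, then $\bar R(x-c-1)\le e^{\partial_x\psi(x)}\le\bar R(x+c)$. Thus, by (12), such values of $x$ satisfy

$$\nabla\ell_t(y+xf_t)=o(x),\qquad \partial_x\psi=\log\{\beta x/(2h)\}+o(1). \tag{16}$$

They also satisfy $\phi=\partial_x\psi-\omega/x\ge\log x-O(1)$.

Take $M=2>\log4$. Considering separately whether or not $\phi(4x)-\phi(x)\le2$, we find that every large $x$ satisfies

$$\phi(4x)-\log(4x)\ge\min\{\phi(x)-\log x,\ -C\}.$$

By iteration and (15), $\phi=\log x+O(1)$. So for a suitable $M$ all large $x$ qualify, and (16) holds without restriction. Integration gives

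$$R\sim\beta x/(2h),\qquad \psi/x=\log\{\beta x/(2h)\}-1+o(1). \tag{17}$$

The gradient of $\psi$ in $y$ is $o(x)$, so (17) shows that $\beta$ is locally constant in $y$ wherever it is positive. By continuity and connectedness, if $\beta$ is positive anywhere, then on some time interval it is positive and free of $y$.

**Step 4: $\beta$ is nowhere positive.** Suppose otherwise, and let $[s,t]$ lie in the interval just found. At time $r\in[s,t]$ take $y=v\dot f_r$, with $v$ real. By (11) and (16), the total derivative of $\psi$ in $r$ is $xp-hR+o(x)$. Hence, by (17),

$$\int_s^tp\,dr\ \longrightarrow\ \big[\log(\beta/h)\big]_s^t+\frac12\int_s^t\beta\,dr$$

locally uniformly in $v$. The limit is free of $v$.

Let $\Delta$ denote the increment from $v_1$ to $v_2>v_1$. We have $\Delta\psi=\int_{v_1}^{v_2}p\,dv$, and $\Delta\bar p\ge0$ by convexity. Therefore

$$\int_s^t\Delta\psi\,dr=O(1),\qquad \int_s^t|\Delta\bar p|\,dr=o(1). \tag{18}$$

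By (12) and (16), $\Delta\log\bar R=\{1+o(1)\}(\Delta a+\Delta\bar p)/(\beta x)$. Consequently

$$\int_s^t\!\int_1^x\Delta\log\bar R\,dx'\,dr=\Big\{\int_s^t\frac{\Delta a}{\beta}\,dr+o(1)\Big\}\log x. \tag{19}$$

We now evaluate the left side in another way. Let $\varrho(x)=\log R(x+c)-\log R(x-c)\ge0$. By (17), $\varrho\to0$ and $\int_1^x\varrho=O(\log x)$, so $\int_1^x\varrho^2=o(\log x)$. By Hoeffding's lemma, the gap in the first inequality of (13) is at most $\varrho^2/8$. Hence

$$\int_1^x\log\bar R\,dx'=\mathbb E\psi(x+\xi+U_3)+o(\log x).$$

By (18), the left side of (19) is $o(\log x)$. Since $s$ and $t$ are arbitrary, $\Delta a=0$.

Equation (12) now gives $0<\bar p+a(r,0)+\beta(r)x$ for all $x$ and $v$. Let $v\to-\infty$. By (10), $\bar p$ decreases to $\inf_{\mathcal K}\dot f_r^Tb$, which is free of $x$. Letting $x\to-\infty$ gives a contradiction.

**Step 5: $\beta$ is zero and $a$ is free of $y$.** By Step 4 and (15), $\phi$ is bounded above. So its limit $X^*(t)=\sup_{\mathcal K}f_t^Tb$ is locally bounded. As $x\to\infty$, we have $\chi\to X^*$ and $\bar R\uparrow e^{X^*}$. Integrate (14) over any $[s,t]\subset\mathcal T$ and let $x\to\infty$. This gives

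$$\int_s^t\beta\,dr=0,\qquad \int_s^ta\,dr=\int_s^t2he^{X^*}dr-\big[X^*\big]_s^t.$$

Thus, for all $x$ and $y$,

$$2h(t)\bar R=\bar p+a(t). \tag{20}$$

**Step 6: the support of the random effects.** Let $b$ be an interior point of $\mathcal K$. The function $\mathbb E\ell_t(y+\zeta f_t)-y^Tb$ tends to infinity with $|y|$. At its minimiser, $\mathbb E\nabla\ell_t(y+\zeta f_t)=b$. Apply (13) and (20) there, with $x=0$, and extend to the boundary by continuity. We obtain

$$2h(t)\exp(f_t^Tb)\le\dot f_t^Tb+a(t)\qquad\text{for all }b\in\mathcal K,\ t\in\mathcal T. \tag{21}$$

Next let $b$ be an exposed point, that is, the unique maximiser over $\mathcal K$ of a linear function with coefficient vector $w$. By (10), Dini's theorem and convexity of $\mathcal K$, we have $\nabla\ell_t(v+Nw)\to b$ locally uniformly in $v\in\mathcal V$. Taking $y=Nw$ in (20) shows that (21) is an equality at $b$. Every extreme point of a closed convex set is a limit of exposed points (Rockafellar, 1970, Theorem 18.6). So the trajectory $X$ of every extreme point solves

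$$\dot X=2he^X-a.$$

Let $a_1$ be a primitive of $a$, and let $h_1$ be a primitive of $2he^{-a_1}$. Each solution has the form $X_j=-a_1-\log(c_j-h_1)$ for a constant $c_j$. As $h_1$ is strictly increasing, the functions $1,\log(c_1-h_1),\dots,\log(c_m-h_1)$ are linearly independent when the $c_j$ are distinct. Hence $m$ extreme points give $m$ linearly independent trajectories $1,X_2-X_1,\dots,X_m-X_1$. There are therefore at most $\dim\mathcal V$ extreme points.

By (21), every recession direction $e$ of $\mathcal K$ satisfies $f_t^Te\le0$ and $\dot f_t^Te\ge0$ on $\mathcal T$. In particular $\mathcal K$ contains no line. It is therefore the sum of its recession cone and the convex hull of its extreme points (Rockafellar, 1970, Theorem 18.5). That hull has empty interior, so there is a non-zero recession direction $e$. Choose $t$ with $f_t^Te<0$.

Now $\inf_{\mathcal K}f_t^Tb=-\infty$, so (10) gives $\bar R\to0$ as $x\to-\infty$. On the other hand, (20) and the decomposition of $\mathcal K$ give, for every $x$,

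$$2h(t)\bar R\ \ge\ \inf_{\mathcal K}\dot f_t^Tb+a(t)=\min_j\dot X_j(t)+a(t)=2h(t)\min_je^{X_j(t)}>0.$$

This contradiction proves the lemma. ∎
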